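\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\TG}{\mathit{TG}}
\newcommand{\Trec}{\mathcal{T}_{\mathsf{rec}}}
\newcommand{\Mh}{\hat{\mathcal{M}}}
\newcommand{\Mz}{\hat{\mathcal{M}}_{\mathbb{Z}}}
\newcommand{\Mall}{\mathcal{M}_{\mathsf{all}}}
\newcommand{\Mset}{\mathcal{M}_{\mathsf{set}}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\GK}{\mathsf{GK}}
\newcommand{\Ks}{\mathsf{K}^{\#}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\LP}[1]{\mathsf{PTL}_{\mathsf{P},\mathsf{Y}}{\times}#1}
\newcommand{\LS}[1]{\mathsf{PTL}_{\mathsf{S},\mathsf{Y}}{\times}#1}
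\newcommand{\Lmu}[1]{\mu\mathsf{PTL}{\times}#1}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\capp}{\mathrm{cap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}

\title{Exact Logical Characterisations of Recursive Temporal GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive temporal graph neural networks (TGNNs) run one message-passing network on each snapshot of an evolving graph and carry the node embeddings forward. S\"alzer, Wa{\l}\k{e}ga and Lange showed that they express every formula of the product logic $\LP{\K}$, and left tight bounds open. We give such bounds, for temporal graphs of unbounded size and length. Among the first-order properties of timestamped nodes, recursive TGNNs express \emph{exactly} those definable with the past operators \emph{since} and \emph{yesterday} and graded modalities. Among the monadic second-order properties, they express exactly those definable with graded modalities and recursion through \emph{yesterday}. Both upper bounds hold for arbitrary aggregation and combination functions, and both are attained by truncated-ReLU networks with sum aggregation and integer weights. We also characterise the latter networks without any background logic. Finally, we show that the first two results become false if the background logic can test whether two timestamped nodes are simultaneous.
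\end{abstract}

\section{Introduction}

The logical study of graph neural networks (GNNs) started from a theorem with two halves. Barcel\'o et al.~\cite{Barcelo} proved that message-passing GNNs express every formula of graded modal logic, and that they express no other first-order property. The first half says what the architecture can do. The second says that the logic misses nothing within first-order logic.

For \emph{temporal} GNNs (TGNNs), whose input is a sequence of snapshots, the known characterisation has only the first half. S\"alzer, Wa{\l}\k{e}ga and Lange~\cite{SWL} proved
\[
\LP{\K}\ \leq\ \Trec[\Mh],
\]
that is, recursive TGNNs with sum aggregation and truncated ReLU express all formulas built from ``sometime in the past'', ``yesterday'' and ``at some neighbour''. They extended this to modalities with linear arithmetic and named tight bounds as future work. To our knowledge these are still the best results for this model.

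A converse does not follow from the static case. A TGNN may store an unbounded amount of information in its embeddings, and its receptive field grows with time. Nor can a converse be taken for granted: the expected one for GNNs with global readout is false~\cite{Hauke,Funk}.

\paragraph{Our contribution.}
We replace the inclusion above by equalities with strictly stronger logics. Below, $\FO$ and $\MSO$ are first-order and monadic second-order logic over the structure on which the product logic is interpreted, and $\GK$ is graded modal logic.
\begin{itemize}[leftmargin=1em]
\item Recursive TGNNs with integer weights express exactly the properties definable in $\Lmu{\Ks}$, which combines recursion through ``yesterday'' with linear counting modalities (Theorem~\ref{thm:abs}).
\item Our first main result is the temporal counterpart of the full theorem of Barcel\'o et al.\ (Theorem~\ref{thm:fo}):
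\[
\FO\cap\Trec[\Mh]\ \equiv\ \LS{\GK}.
\]
It follows from a van Benthem--Rosen theorem for finite temporal graphs, and it remains true for arbitrary aggregation and combination functions.
\item Our second main result, in the same generality, is (Theorem~\ref{thm:mso})
\[
\MSO\cap\Trec[\Mh]\ \equiv\ \Lmu{\GK}.
\]
In particular, an $\MSO$ property expressed by any recursive TGNN is expressed by one that keeps a constant number of bits per node.
\item Set-based aggregation corresponds to the ungraded versions of these two logics (Corollary~\ref{cor:set}). Within $\MSO$, integer-weight recursive TGNNs subsume all time-and-graph and all global TGNNs (Corollary~\ref{cor:other}).
\item Both main results fail if simultaneity is added to the background logic, and also if only graphs with constant edges are considered (Theorem~\ref{thm:sharp}). The counterexample also separates rational from integer weights (Corollary~\ref{cor:chain}).
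\end{itemize}

\section{Related work}

\paragraph{Temporal GNNs.}
The closest work is~\cite{SWL}, whose models and notion of expressiveness we adopt. The distinguishing power of TGNNs has been described by temporal Weisfeiler--Leman tests~\cite{Souza,WR}, and the colour refinement used below is a test of this kind. Architectures are compared in~\cite{GR,Chen}. On words, state space models have been related to past temporal logics with \emph{since}~\cite{Alsmann}.

\paragraph{Logical expressiveness of static GNNs.}
The converse in~\cite{Barcelo} rests on Otto's graded version~\cite{Otto19} of the van Benthem--Rosen theorem~\cite{Rosen}. For static GNNs with a fixed number of layers, $\FO$ and $\MSO$ give the same characterisation (see the survey~\cite{KL}), whereas here they differ. Truncated-ReLU GNNs correspond to modal logics with linear arithmetic~\cite{Nunn,Benedikt}.

Ahvonen et al.~\cite{Ahvonen} characterise recurrent GNNs with floats by a graded version of Kuusisto's modal substitution calculus~\cite{Kuusisto}, and show that reals add nothing within $\MSO$. Our equation systems are a temporal reading of that calculus, and Theorem~\ref{thm:abs} is a direct adaptation of~\cite{Ahvonen,Nunn,Benedikt}. Theorem~\ref{thm:mso} is analogous to their $\MSO$ result, but concerns a different problem. Their networks may run for as long as they need on one fixed directed graph. A TGNN sees each undirected snapshot for a fixed number of rounds and must answer when the input ends, while our formulas quantify over time as well as nodes.

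\paragraph{Product logics and characterisation theorems.}
Wild and Schr\"oder~\cite{Wild} prove a van Benthem--Rosen theorem for a two-dimensional logic whose second dimension is $\mathsf{S5}$ rather than time. Model checking for $\FO$ and $\MSO$ on encodings of temporal graphs is studied in~\cite{Doering}. We borrow three ideas: locality combined with covers of large girth~\cite{Otto04}, the composition method~\cite{Makowsky}, and the use of Kamp's theorem on words of types, as in the characterisation of $\mathsf{CTL}^*$~\cite{MR}. Explicit timestamps are known to be stronger than temporal operators in databases~\cite{AHV}. Theorem~\ref{thm:sharp} shows that a TGNN can compute a property in a gap of this kind.

\section{Notation}

Fix colours $c_1,\dots,c_d$ and let $\Sigma=\{0,1\}^d$. A \emph{temporal graph} of length $n\geq1$ is a sequence $\TG=(G_1,\dots,G_n)$ of finite, undirected, loop-free graphs $G_t=(V,E_t,\lambda_t)$ on a common node set, with $\lambda_t\colon V\to\Sigma$. The timestamps are $1,\dots,n$, since neither recursive TGNNs nor our logics read their values. We write $N_t(v)$ for the neighbours of $v$ in $G_t$. A \emph{property} is a class of pointed temporal graphs $(\TG,v)$.

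Multisets are written $\ms{\cdots}$. For a multiset $U$, we obtain $\capp_m U$ by lowering every multiplicity above $m$ to $m$. Two facts are immediate.
\begin{itemize}[leftmargin=3em]
\item[(C1)] For a fixed function $f$, the multiset $\capp_m f(U)$ is determined by $\capp_m U$.
\item[(C2)] If $U'$ is $U$ with one occurrence of $a$ removed, then $\capp_m U'$ is determined by $a$ and $\capp_{m+1}U$.
\end{itemize}
Throughout, ``determined by'' refers to one function that serves for all temporal graphs, nodes and times.

\section{Message-passing GNNs and TGNNs}

A \emph{message-passing GNN} (MPNN) $M$ with $k\geq 1$ layers takes a graph $G$ whose nodes carry real vectors $\x^{(0)}_v$, computes
\[
\x^{(i+1)}_v=\mathsf{comb}^{i+1}\bigl(\x^{(i)}_v,\ \mathsf{agg}^{i+1}\ms{\x^{(i)}_u\mid u\text{ is adjacent to }v}\bigr),
\]
and returns $M(G,v)=\x^{(k)}_v$. We consider four classes.
\begin{itemize}[leftmargin=1em]
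\item In $\Mall$, the functions $\mathsf{comb}$ and $\mathsf{agg}$ are arbitrary.
\item In $\Mset$, they are arbitrary except that $\mathsf{agg}$ ignores multiplicities.
\item In $\Mh$, aggregation is the sum, and $\mathsf{comb}$ is a feedforward network with rational weights and biases and activation $\sigma(x)=\max(0,\min(1,x))$.
\item $\Mz$ is the subclass of $\Mh$ with integer weights and biases.
\end{itemize}

\begin{definition}[\cite{SWL}]
A \emph{recursive TGNN} in $\Trec[\mathcal M]$ is a pair $T=(M,\mathsf{out})$ with $M\in\mathcal M$. It computes the \emph{memory vectors}
\[
\h_v(0)=\mathbf 0,\qquad
\h_v(t)=M\bigl((V,E_t,\ u\mapsto\lambda_t(u)\,\|\,\h_u(t-1)),\,v\bigr),
\]
where $\|$ is concatenation. It \emph{expresses} the property consisting of all $(\TG,v)$ with $\mathsf{out}(\h_v(n))=1$. It has \emph{finite memory} if only finitely many memory vectors occur over all inputs.
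\end{definition}

For $\Mh$ and $\Mz$ the function $\mathsf{out}$ is a single $\sigma$-neuron, and otherwise it is arbitrary. Every network that we construct outputs exactly $0$ or $1$. Time-and-graph and global TGNNs are recalled in Appendix~\ref{app:arch}.

The information available to a TGNN is described by colour refinement.

\begin{definition}
For $k\geq1$, let $\kappa_{0,k}(v)$ be a constant, and for $t\geq 1$ and $0\leq i<k$ let
\[
\kappa_{t,0}(v)=(\lambda_t(v),\kappa_{t-1,k}(v)),\qquad
\kappa_{t,i+1}(v)=\bigl(\kappa_{t,i}(v),\ms{\kappa_{t,i}(u)\mid u\in N_t(v)}\bigr).
\]
We write $(\TG,v)\sim_k(\TG',v')$ if both temporal graphs have the same length $n$ and $\kappa_{n,k}(v)=\kappa_{n,k}(v')$. We write $\sim$ for the intersection of all $\sim_k$.
\end{definition}

Every property expressed by a $k$-layer TGNN is $\sim_k$-invariant (Lemma~\ref{lem:inv}), and hence $\sim$-invariant.

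\section{Product logics and background logics}
\label{sec:logics}

Formulas are evaluated at timestamped nodes $(v,t)$. A formula defines the property of all $(\TG,v)$ for which it holds at $(v,n)$. We identify logics and TGNN classes with the sets of properties they express, and write $\leq$, $<$ and $\equiv$ for inclusion, strict inclusion and equality. As in~\cite{SWL}, we speak of products although edges may change over time.

\paragraph{Modal logics.}
All our logics contain $\top$, the colours and the Boolean connectives. The logic $\GK$ adds $\Diamond^{\geq j}\varphi$ for $j\geq1$, which holds at $(v,t)$ if $\varphi$ holds at $(u,t)$ for at least $j$ nodes $u\in N_t(v)$. The logic $\K$ has only $\Diamond=\Diamond^{\geq1}$. The logic $\Ks$ has the formulas
\[
\textstyle\sum_i a_i\cdot1_{\psi_i}+\sum_j b_j\cdot\#\chi_j\geq e\qquad(a_i,b_j,e\in\mathbb Z),
\]
where $1_\psi$ is the truth value of $\psi$ and $\#\chi$ is the number of current neighbours satisfying $\chi$. Thus $\K\leq\GK\leq\Ks$. Let $\mathsf L$ be any of the three.

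\paragraph{The logics $\LS{\mathsf L}$.}
We add two temporal operators, which may be nested freely with those of $\mathsf L$. The formula $\Y\varphi$ holds at $(v,t)$ if $t>1$ and $\varphi$ holds at $(v,t-1)$. The formula $\varphi\since\psi$ holds at $(v,t)$ if, for some $s\leq t$, $\psi$ holds at $(v,s)$ and $\varphi$ holds at $(v,s')$ whenever $s<s'\leq t$. The logic $\LP{\mathsf L}$ of~\cite{SWL} is the fragment that uses $\mathsf S$ only in the form $\mathsf P\varphi=\Y(\top\since\varphi)$. The \emph{modal depth} of a formula is the nesting depth of its neighbour modalities.

\paragraph{The logics $\Lmu{\mathsf L}$.}
A formula is a finite system of equations $X_1=\varphi_1,\dots,X_\ell=\varphi_\ell$ with one designated variable. Each $\varphi_i$ is an $\mathsf L$-formula over the atoms $c_1,\dots,c_d,\Y X_1,\dots,\Y X_\ell$. By induction on time, there is a unique assignment of sets of timestamped nodes to the variables that satisfies all equations. The system holds where its designated variable holds. For example, $X=c_1\lor\Y X\lor\Diamond\Y X$ says that an infection starting at $c_1$-nodes has reached the current node.

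We have $\LS{\mathsf L}\leq\Lmu{\mathsf L}$. Indeed, take an equation $X_\psi=\psi^\circ$ for every subformula $\psi$, where $\circ$ fixes atoms, commutes with the operators of $\mathsf L$, and satisfies
\[
(\Y\psi)^\circ=\Y X_\psi,\qquad
(\psi\since\chi)^\circ=\chi^\circ\lor(\psi^\circ\land\Y X_{\psi\since\chi}).
\]

\paragraph{The background logics $\FO$ and $\MSO$.}
The logics above are interpreted on the following structure $\mathfrak S(\TG)$. Its domain is $V\times\{1,\dots,n\}$. It has a unary predicate for each colour, and the binary relations
\[
E=\{((u,t),(v,t))\mid\{u,v\}\in E_t\},\qquad
{<}=\{((v,s),(v,t))\mid s<t\}.
\]
We write $\FO$ and $\MSO$ for the first-order and monadic second-order formulas $\alpha(x)$ over this structure, with equality. Such formulas can detect cycles and repeated contacts, inspect other components, and look at what a neighbour did after a contact.

The semantic clauses above are first-order, so $\LS{\GK}\leq\FO$. Quantifying existentially over the solution of a system gives $\Lmu{\GK}\leq\MSO$.

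\section{Logical expressiveness of recursive TGNNs}

We start with the result that supplies all our lower bounds.

\begin{theorem}\label{thm:abs}
$\Lmu{\Ks}\equiv\Trec[\Mz]$. These are also exactly the properties expressed by the finite-memory networks in $\Trec[\Mh]$.
\end{theorem}
\begin{proof}[Proof sketch]
A network stores one bit per variable and evaluates the right-hand sides one subformula at a time. Conversely, if the memory is finite then each neuron takes finitely many values, each of which is described by linear inequalities. See Appendix~\ref{app:abs}.
\end{proof}

Our first main theorem identifies the first-order properties that recursive TGNNs express.

\begin{theorem}\label{thm:fo}
For every $\FO$-definable property $\cP$, the following are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cP$ is $\sim$-invariant;
\item $\cP$ is expressible in $\Trec[\Mall]$;
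\item $\cP$ is expressible in $\Trec[\Mz]$;
\item $\cP$ is definable in $\LS{\GK}$.
\end{enumerate}
Hence $\FO\cap\Trec[\Mh]\equiv\LS{\GK}$. If $\cP$ has a first-order definition of quantifier rank $q$, then modal depth $7^q$ suffices in (d).
\end{theorem}
\begin{proof}[Proof sketch]
The work is in (a)$\Rightarrow$(d). Going backwards in time, we replace each snapshot by a cover of large girth and give every node of the cover a private copy of its past. This preserves $\sim$. By locality we may then keep only a ball around the root. This ball is a tree of timelines of bounded depth, in which each node is idle after meeting its parent.

Such a tree can be read as a word, whose $t$th letter lists the first-order types of the subtrees attached at time $t$. The type of the tree is a first-order property of this word, so Kamp's theorem expresses it with $\mathsf S$ and $\Y$. Graded modalities define the letters, by induction on depth.

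Two points need care. First, the type of a subtree depends on how much time is still to come, which a past formula cannot know. We therefore record its type for every possible remaining duration. Second, edges are undirected, so a node cannot tell its parent from its children. The parent corrects for this by subtracting its own contribution. See Appendices~\ref{app:hist} and~\ref{app:fo}.
\end{proof}

The bound on modal depth does not depend on the network. Thus, although information can travel arbitrarily far in a recursive TGNN, a first-order property that it expresses depends only on nodes at bounded distance. Properties in $\MSO$, such as the infection example, need not be local. They still admit an exact description.

\begin{theorem}\label{thm:mso}
For every $\MSO$-definable property $\cP$, the following are equivalent:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cP$ is $\sim_k$-invariant for some $k$;
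\item $\cP$ is expressible in $\Trec[\Mall]$;
\item $\cP$ is expressible in $\Trec[\Mz]$;
\item $\cP$ is definable in $\Lmu{\GK}$.
\end{enumerate}
Hence $\MSO\cap\Trec[\Mh]\equiv\Lmu{\GK}$. If (a) holds for $k$, then right-hand sides of modal depth $k$ suffice in (d).
\end{theorem}
\begin{proof}[Proof sketch]
We unravel the temporal graph into a finite tree of timelines, taking at most $k$ steps in each snapshot. This preserves $\sim_k$. The $\MSO$ types of the tree, for all remaining durations together, amount to a bounded amount of information. Graded modal formulas of depth $k$ update this information from one snapshot to the next. See Appendix~\ref{app:mso}.
\end{proof}

Here $\sim_k$ cannot be replaced by $\sim$. Reachability of a $c_1$-node within the last snapshot is $\MSO$-definable and $\sim$-invariant, but is not $\sim_k$-invariant for any $k$.

If aggregation cannot count, the grades disappear. In the first-order case, the only thing missing from the logic of~\cite{SWL} is then the operator $\mathsf S$.

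\begin{corollary}\label{cor:set}
$\FO\cap\Trec[\Mset]\equiv\LS{\K}$ and $\MSO\cap\Trec[\Mset]\equiv\Lmu{\K}$.
\end{corollary}
\begin{proof}
For an ungraded system, the network of Theorem~\ref{thm:abs} uses sums only to test whether some neighbour has a bit set. The entrywise maximum, with $\max\emptyset=0$, does this equally well.

Conversely, let $T\in\Trec[\Mset]$ express an $\FO$ or $\MSO$ property. Theorem~\ref{thm:fo} or~\ref{thm:mso} gives an equivalent formula $\varphi$, with grades at most $m$, say. Obtain $\varphi'$ by replacing every $\Diamond^{\geq j}$ by $\Diamond$. Given $\TG$, replace each node by $m$ copies with the same labels, and join copies of $u$ and $w$ at time $t$ whenever $\{u,w\}\in E_t$. By induction on time and layers, $T$ computes the same vectors at a copy of $v$ as at $v$. By induction on time and subformulas, $\varphi$ holds at a copy of $v$ exactly when $\varphi'$ holds at $v$. So $T$ is equivalent to $\varphi'$.
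\end{proof}

\section{Other architectures and limits of the characterisations}

The upper bounds use only invariance, so they apply to other architectures too.

\begin{corollary}\label{cor:other}
Let $\mathcal T$ be the class of all time-and-graph TGNNs or of all global TGNNs, with arbitrary components. Then $\FO\cap\mathcal T<\LS{\GK}$ and $\MSO\cap\mathcal T<\Lmu{\GK}\leq\Trec[\Mz]$.
\end{corollary}
\begin{proof}
The inclusions follow from Lemma~\ref{lem:inv} and Theorems~\ref{thm:abs}--\ref{thm:mso}. Strictness holds because $\LP{\K}\not\leq\mathcal T$ for both classes~\cite[Theorems~3 and~5]{SWL}.
\end{proof}

The structure $\mathfrak S(\TG)$ relates the times of different nodes only through edges. It is natural to ask whether one can add the \emph{simultaneity} relation $\{((u,t),(v,t))\mid u,v\in V,\ t\leq n\}$. One may also ask whether the characterisations hold relative to graphs with \emph{constant edges}, $E_1=\dots=E_n$, where more properties become first-order definable. Both answers are negative.

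\begin{theorem}\label{thm:sharp}
There is a property $\cQ$ over two colours such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\cQ$ is expressible in $\Trec[\Mh]$;
\item $\cQ$ is definable in $\FO$ with simultaneity, and agrees with an $\FO$ property on graphs with constant edges;
\item no finite-memory recursive TGNN, and hence no formula of $\Lmu{\Ks}$, agrees with $\cQ$ on all graphs with constant edges.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The property says that at every time $t$ the node has a $c_1$-neighbour, and that every such neighbour first had colour $c_2$ at time $\lceil t/2\rceil$. Each neighbour checks this with a rational counter. A first-order formula checks it by comparing the neighbours at times $t$ and $t+2$. With finite memory, two neighbours can be exchanged unnoticed. See Appendix~\ref{app:sharp}.
\end{proof}

All steps from the logic of~\cite{SWL} to the full class $\Trec[\Mh]$ are strict, as we verify in Appendix~\ref{app:chain}.

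\begin{corollary}\label{cor:chain}
With at least two colours,
\[
\LP{\K}<\LS{\GK}<\Lmu{\GK}<\Lmu{\Ks}\equiv\Trec[\Mz]<\Trec[\Mh].
\]
Moreover, $\LS{\K}\not\leq\LP{\Ks}$.
\end{corollary}

Table~\ref{tab} collects the characterisations.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
TGNN class & within $\FO$ & within $\MSO$ & all properties\\
\midrule
$\Trec[\Mset]$ & $\LS{\K}$ & $\Lmu{\K}$ & \\
$\Trec[\Mz]$ & $\LS{\GK}$ & $\Lmu{\GK}$ & $\Lmu{\Ks}$\\
$\Trec[\Mh]$, $\Trec[\Mall]$ & $\LS{\GK}$ & $\Lmu{\GK}$ & more than $\Lmu{\Ks}$\\
\bottomrule
\end{tabular}
\caption{The properties expressed by recursive TGNNs.}
\label{tab}
\end{table}

\section{Conclusion}

We have determined which first-order and monadic second-order properties recursive TGNNs express. In both cases the answer is a product logic, and it is the same for arbitrary real-valued networks as for integer-weight networks with binary memory. Unbounded precision does add expressive power, but only outside $\MSO$. It remains open to find exact logics for time-and-graph and global TGNNs, and for recursive TGNNs relative to $\FO$ with simultaneity.

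\paragraph{Limitations.}
For rational weights with unbounded memory, our characterisations are relative to a background logic. We do not give a logic for all of $\Trec[\Mh]$. The translations from $\FO$ and $\MSO$ pass through logical types and give no useful bounds on formula size. Our results concern what networks can represent, and say nothing about training.

\appendix

\section{Omitted definitions and standard facts}

\subsection{Time-and-graph and global TGNNs}
\label{app:arch}

We use the formulations of~\cite{SWL}. A \emph{time-and-graph} TGNN has two $k$-layer MPNNs and a cell function. It starts from $\h_v(0)=\mathbf 0$ and computes
\[
\h_v(t)=\mathit{Cell}\bigl(M_1(G_t,v),\ M_2((V,E_t,u\mapsto\h_u(t-1)),v)\bigr).
\]
A \emph{global} TGNN has $k$ layers, a time function $\phi$ and an operation $\circ$ on vectors. It starts from $\x^{(0)}_v(t)=\lambda_t(v)$ and computes
\[
\x^{(i+1)}_v(t)=\mathsf{comb}^{i+1}\bigl(\x^{(i)}_v(t),\ \mathsf{agg}^{i+1}\ms{\x^{(i)}_u(s)\circ\phi(t-s)\mid s\leq t,\ u\in N_s(v)}\bigr).
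\]
The output function is applied to $\h_v(n)$ and to $\x^{(k)}_v(n)$, respectively.

\subsection{Types}
\label{app:types}

Fix one of the logics $\FO$ and $\MSO$, and a rank $q$. Structures are finite, possibly empty, and have a finite relational signature. The \emph{type} of a structure is the set of sentences of quantifier rank at most $q$ that it satisfies. We write $A\equiv_q B$ if the types agree, or equivalently if Duplicator wins the $q$-round Ehrenfeucht--Fra\"iss\'e game for the logic. There are finitely many types over each signature. We use the following standard facts~\cite{Libkin,Makowsky}.
\begin{itemize}[leftmargin=3em]
\item[(F1)] The type of a disjoint union $A\sqcup B$ is determined by the types of $A$ and $B$, even if the summands are marked by new unary predicates.
\item[(F2)] If $B$ has the same domain as $A$ and its relations are given by fixed quantifier-free formulas over $A$, then the type of $B$ is determined by that of $A$.
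\item[(F3)] There is $m\geq 1$, depending only on $q$ and the signature, such that the type of a finite disjoint union is determined by $\capp_m$ of the multiset of types of its summands.
\item[(F4)] Let $L_s$ be the linear order with $s$ points, all other relations being empty. For $\FO$, we have $L_s\equiv_q L_{s'}$ whenever $s,s'\geq2^q$.
\end{itemize}

For completeness we prove (F3), by induction on $q$ for all signatures at once. The case $q=0$ is trivial. By (F1), it suffices to compare $j$ copies of one structure with $j'$ copies of it. Let $m'$ work for rank $q-1$, with and without one additional unary predicate. Let $N$ be the number of rank-$(q-1)$ types with that predicate, and let $j,j'\geq m'N+1$.

A point move is answered by the same point in one copy, and at least $m'$ untouched copies remain on each side. A set move expands the copies on one side, and some type then occurs at least $m'$ times. The capped multiset of types has at most $m'N$ elements. Duplicator reproduces it on the other side, and gives all remaining copies the frequent type. In both cases the induction hypothesis completes her strategy.

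We also use two classical theorems.
\begin{itemize}[leftmargin=1em]
\item \emph{Gaifman's theorem}~\cite{Gaifman} implies the following. Two elements of one structure whose pointed neighbourhoods of radius $7^q$ are isomorphic satisfy the same first-order formulas of rank $q$.
\item \emph{Kamp's theorem}~\cite{Kamp}, in the mirror image of the form proved in~\cite{DG}, states the following. On nonempty finite words, every first-order sentence over $<$ and the letter predicates is equivalent to a formula built from letters, Boolean connectives, $\Y$ and $\mathsf S$, evaluated at the last position.
\end{itemize}

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:abs}}
\label{app:abs}

\paragraph{From systems to networks.}
We use the subformula construction of~\cite{Barcelo,Nunn,SWL}. Consider a system $X_1=\varphi_1,\dots,X_\ell=\varphi_\ell$. We maintain the invariant that $\h_v(t)$ lists the truth values of the variables at $(v,t)$. The input $\lambda_t(v)\,\|\,\h_v(t-1)$ then lists the truth values of all atoms at $(v,t)$. This includes $t=1$, since $\h_v(0)=\mathbf 0$.

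Order the non-atomic subformulas of the $\varphi_i$ so that each comes after its own subformulas, and use one layer for each. Write $x_\psi$ for the coordinate of $\psi$ at the current node and $y_\psi$ for its sum over the neighbours. The layer copies all existing coordinates and appends
\[
\sigma(1),\qquad\sigma(1-x_\psi),\qquad\sigma(x_\psi+x_\chi-1),\qquad
\sigma\Bigl(\sum_i a_ix_{\psi_i}+\sum_j b_jy_{\chi_j}-e+1\Bigr)
\]
for $\top$, $\neg\psi$, $\psi\land\chi$ and a linear inequality, respectively. All arguments are integers, so these are the correct truth values. A last layer returns the coordinates of $\varphi_1,\dots,\varphi_\ell$, which restores the invariant. The output reads the designated variable.

\paragraph{From networks to systems.}
A network in $\Trec[\Mz]$ has binary memory vectors, so it has finite memory. Now let $T\in\Trec[\Mh]$ have a finite set $Z$ of memory vectors. These vectors are rational. Take a variable $X_{\z}$ for each $\z\in Z$, and interpret it for the moment as $\{(v,t)\mid\h_v(t)=\z\}$.

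Call a function $f$ on timestamped nodes \emph{described} if it takes values in a fixed finite set of rationals, and each condition $f=z$ is expressed by a $\Ks$-formula over the colours and the atoms $\Y X_{\z}$. The input coordinates are described, since the previous memory is $\z$ if $\Y X_{\z}$ holds and is $\mathbf 0$ if no such atom holds. Every neuron computes $\sigma(p)$, where
\[
p=\sum_i a_if_i(v,t)+\sum_j b_j\sum_{u\in N_t(v)}g_j(u,t)+e
\]
and the $f_i,g_j$ are inputs or earlier neurons. If these are described, then $p$ is a fixed rational affine combination of the integer terms $1_{f_i=z}$ and $\#(g_j=z)$. So $p\in\frac1D\mathbb Z$ for a fixed integer $D\geq 1$, and $\sigma(p)\in\{0,\frac1D,\dots,1\}$. Each of these values is characterised by inequalities on $Dp$ with integer coefficients. Hence all neurons are described.

We obtain formulas $\varphi_{\z}$ expressing $\h_v(t)=\z$. Our interpretation satisfies the equations $X_{\z}=\varphi_{\z}$, so it is their unique solution. It remains to add a designated variable with right-hand side $\bigvee\{\varphi_{\z}\mid\mathsf{out}(\z)=1\}$. \qed

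\subsection{Invariance}

\begin{lemma}\label{lem:inv}
A property expressed by a recursive, time-and-graph or global TGNN with $k$ layers is $\sim_k$-invariant.
\end{lemma}
\begin{proof}
The value $\kappa_{t,i}(v)$ determines $t$, the label $\lambda_t(v)$, all $\kappa_{t,i'}(v)$ with $i'\leq i$, and all $\kappa_{s,i'}(v)$ with $s<t$. For the first two architectures, induction on $t$ and then on $i$ shows that the layer-$i$ embeddings of $v$ at time $t$ are determined by $\kappa_{t,i}(v)$, and that $\h_v(t)$ is determined by $\kappa_{t,k}(v)$.

For global TGNNs, note that $\kappa_{t,i+1}(v)$ determines $\ms{\kappa_{s,i}(u)\mid u\in N_s(v)}$ for every $s\leq t$. By induction on $i$, the vector $\x^{(i)}_v(t)$ is determined by $\kappa_{t,i}(v)$.
\end{proof}

In Theorems~\ref{thm:fo} and~\ref{thm:mso}, the implication (d)$\Rightarrow$(c) follows from Theorem~\ref{thm:abs}, (c)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(a) follows from Lemma~\ref{lem:inv}. The equalities for $\Trec[\Mh]$ follow from the equivalences, the inclusions $\Mz\subseteq\Mh\subseteq\Mall$, and the translations at the end of Section~\ref{sec:logics}. So it remains to prove (a)$\Rightarrow$(d), with the stated bounds on modal depth.

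\subsection{Histories and their profiles}
\label{app:hist}

We first introduce terms that denote tree-shaped temporal graphs. A node is \emph{idle} in a snapshot if it has no colour and no neighbour there.

\begin{definition}
\emph{Histories} $H$, and the rooted temporal graphs $\langle H\rangle$ of the same length that they denote, are defined inductively.
\begin{itemize}[leftmargin=1em]
\item The empty word $\varepsilon$ is a history of length $0$. It denotes a single node with no snapshots.
\item Let $H$ be a history of length $t$, let $a\in\Sigma$, and let $U$ be a finite, possibly empty, multiset of histories of length $t+1$. Then $H\cdot(a,U)$ is a history of length $t+1$. To obtain its temporal graph, append to $\langle H\rangle$ an edgeless snapshot in which the root has label $a$ and all other nodes are idle. Then add a disjoint copy of $\langle H'\rangle$ for each occurrence of a history $H'$ in $U$, and join its root to the root of $\langle H\rangle$ at time $t+1$. The root remains that of $\langle H\rangle$.
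\end{itemize}
\end{definition}

For a history $H$ of length $t$ and $s\geq0$, define a structure $A_s(H)$ as follows. Append to $\langle H\rangle$ another $s$ snapshots in which all nodes are idle, and form the structure $\mathfrak S$. Delete the points of the root at times greater than $t$. Mark the remaining points of the root by a unary predicate $R$, and the last of them by a unary predicate $D$. In particular, $A_s(\varepsilon)$ is empty.

Fix a logic, $\FO$ or $\MSO$, and a rank $q$. Let $m$ be given by (F3) for this signature. The \emph{profile} of $H$ is the sequence
\[
\pi(H)=\bigl(\text{type of }A_s(H)\bigr)_{s\geq0}.
\]
The \emph{letter} of a pair $(a,U)$ is $(a,\capp_m\pi(U))$, where $\pi(U)=\ms{\pi(H')\mid H'\in U}$. The \emph{word} of a history $(a_1,U_1)\cdots(a_t,U_t)$ is the sequence of the letters of its $t$ pairs.

\begin{lemma}\label{lem:comp}
\leavevmode
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
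\item There are finitely many profiles, and hence finitely many letters.
\item If $\alpha(x)$ has rank less than $q$ and $H\neq\varepsilon$, then $\pi(H)$ determines whether $\langle H\rangle$, pointed at its root, has the property defined by $\alpha$.
\item $\pi(H\cdot(a,U))$ is determined by $\pi(H)$ and the letter of $(a,U)$.
\item In the case of $\FO$, two nonempty histories have the same profile if their words satisfy the same first-order sentences of rank $q+2^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We claim that, for every $H$,
\begin{equation}\label{eq:tail}
L_s\equiv_q L_{s'}\quad\text{implies}\quad A_s(H)\equiv_q A_{s'}(H).
\end{equation}
In $A_s(H)$, the last $s$ points of a non-root node $u$ form a copy of $L_s$. Their only relation to the rest of the structure is that they lie above the other points of $u$. Mark those other points by a new predicate. The whole structure is then obtained from the rest and from $L_s$ by a marked disjoint union and a quantifier-free redefinition. By (F1) and (F2), replacing this copy of $L_s$ by $L_{s'}$ preserves the type. Doing so for one node after another proves~\eqref{eq:tail}.

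Choose one $s$ for each of the finitely many types taken by the orders $L_s$. By~\eqref{eq:tail}, a profile is determined by its entries at these indices, and each entry has finitely many possible values.

(2) The condition is equivalent to $A_0(H)\models\exists x\,(D(x)\land\alpha(x))$.

(3) We build $A_s(H\cdot(a,U))$ in three steps.
\begin{itemize}[leftmargin=1em]
\item For $H'\in U$, obtain $B_s(H')$ from $A_s(H')\sqcup L_s$ by placing all $R$-points below all points of $L_s$. This restores the deleted points of the root of $H'$. By (F1) and (F2), its type is determined by $s$ and $\pi(H')$.
\item Obtain $F_s(a,U)$ from the disjoint union of all $B_s(H')$, $H'\in U$, by adding a point with label $a$, joining it by $E$ in both directions to all $D$-points, and then making it the only point in $R$ and in $D$. By (C1) and (F1)--(F3), its type is determined by $s$ and the letter of $(a,U)$.
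\item In $A_{s+1}(H)\sqcup F_s(a,U)$, place the $R$-points of the first summand below the $R$-point of the second, and erase $D$ in the first summand. The result is $A_s(H\cdot(a,U))$.
\end{itemize}
By (F1) and (F2), each entry of the new profile is determined by $\pi(H)$ and the letter.

(4) Fix $s$ and let $H=(a_1,U_1)\cdots(a_t,U_t)$. Iterating the last step of (3) shows that $A_s(H)$ consists of the \emph{blocks} $F_{s+t-i}(a_i,U_i)$, $1\leq i\leq t$. Their $R$-points are ordered by $i$, the predicate $D$ is erased in all blocks but the last, and there are no other relations between blocks.

By (F4), \eqref{eq:tail} and the construction in (3), the type of $F_{s'}(a,U)$ is the same for all $s'\geq2^q$. So, for our fixed $s$, the type of block $i$ is determined by the $i$th letter and by $\min(t-i,2^q)$. In the word of $H$, each value of this pair is defined by a formula of rank at most $2^q$ with free variable $i$. Consequently, if the words of $H$ and $H'$ agree up to rank $q+2^q$, then their words of block types agree up to rank $q$.

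Duplicator now wins the $q$-round game on $A_s(H)$ and $A_s(H')$. She selects the answering block by her strategy on the words of block types. The two matched blocks have the same type, and she selects the point by her strategy for that pair of blocks. This preserves all relations within blocks, including $R$. Points in different blocks are related only if both are in $R$, and then they are ordered like their blocks, so these relations are preserved too. Since $s$ was arbitrary, $\pi(H)=\pi(H')$.
\end{proof}

The next lemma removes a parent from the neighbours of its child. For a function $\gamma$ from timestamped nodes to a fixed finite set, put
\[
\gamma^+(u,t)=\bigl(\gamma(u,t),\ \lambda_t(u),\ \capp_{m+1}\ms{\gamma(w,t)\mid w\in N_t(u)}\bigr).
\]
This function also has a finite range. We call $\gamma$ \emph{definable} in a logic if each of its fibres is defined by a formula. If $\gamma$ is definable, then Boolean connectives and one further level of graded modalities define $\gamma^+$. Let $*$ be a symbol that is not a node.

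\begin{lemma}\label{lem:parent}
Suppose that histories $J_t(u,w)$ of length $t$ are given for $w\in N_t(u)$, and that $\pi(J_t(u,w))$ is determined by $\gamma(u,t)$ and $\gamma(w,t)$. Then the letter of
\[
\bigl(\lambda_t(u),\ \ms{J_t(u,w)\mid w\in N_t(u)\setminus\{v\}}\bigr)
\]
is determined by $\gamma^+(u,t)$ when $v=*$, and by $\gamma^+(u,t)$ and $\gamma(v,t)$ when $v\in N_t(u)$.
\end{lemma}
\begin{proof}
Write $\pi(J_t(u,w))=f(\gamma(u,t),\gamma(w,t))$. The stated data determine $\lambda_t(u)$, $\gamma(u,t)$ and, by (C2), the multiset $\capp_m\ms{\gamma(w,t)\mid w\in N_t(u)\setminus\{v\}}$. Apply (C1) to the function $f(\gamma(u,t),\cdot)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fo}}
\label{app:fo}

Let $\cP$ be $\sim$-invariant and defined by a first-order formula $\alpha(x)$ of rank $q$. Put $r=7^q$, and use $\FO$ profiles of rank $q+1$. Distances in a temporal graph are measured in the union of its snapshots. The \emph{$j$-ball} of $(\TG,v)$ is the pointed temporal graph induced by the nodes at distance at most $j$ from $v$.

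\paragraph{Step 1: $(\TG,v)$ is in $\cP$ if and only if its $r$-ball is.}
Fix the length $n$. Regard a temporal graph as a structure on $V$, with edge relations $E_1,\dots,E_n$ and a unary predicate for each pair of a colour and a time. We translate $\alpha$ into a formula $\alpha_n(x)$ about this structure by attaching a time to each variable, starting with time $n$ for $x$. A quantifier $\exists y$ becomes a disjunction, over the $n$ possible times for $y$, of quantifiers over nodes. If $y$ and $z$ have times $s$ and $t$, then:
\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item $E(y,z)$ becomes $E_t(y,z)$ if $s=t$, and false otherwise;
\item $y<z$ becomes $y=z$ if $s<t$, and false otherwise;
\item $y=z$ is kept if $s=t$, and becomes false otherwise;
\item a colour atom on $y$ becomes the predicate for that colour and time $s$.
\end{itemize}
The formula $\alpha_n$ has rank $q$, whatever $n$ is.

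In the disjoint union of $\TG$ and its $r$-ball, the two copies of $v$ have isomorphic neighbourhoods of radius $r$. By Gaifman's theorem they agree on $\alpha_n$. Passing between a summand and the union preserves $\sim$, and hence membership in $\cP$. This proves Step~1.

\paragraph{Step 2: reduction to histories of bounded depth.}
For $v\in N_t(u)\cup\{*\}$, define histories of length $t$ by $W^j_0(*,u)=\varepsilon$ and
\begin{align*}
W^0_t(v,u)&=W^0_{t-1}(*,u)\cdot(\lambda_t(u),\emptyset),\\
W^{j+1}_t(v,u)&=W^{j+1}_{t-1}(*,u)\cdot\bigl(\lambda_t(u),\ms{W^j_t(u,w)\mid w\in N_t(u)\setminus\{v\}}\bigr).
\end{align*}
We claim that
\begin{equation}\label{eq:unravel}
(\TG,v)\in\cP\quad\text{if and only if}\quad\langle W^r_n(*,v)\rangle\in\cP.
\end{equation}

A \emph{cover} of a graph is a graph with a surjection $p$ onto it that maps the neighbours of each node $x$ bijectively to the neighbours of $p(x)$. Every finite graph $(V,E)$ has finite covers of arbitrarily large girth. We recall the standard construction. Take the nodes $V\times\mathbb Z_2^E$, and join $(u,z)$ to $(w,z+1_e)$ for every edge $e=\{u,w\}$. A cycle in this cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of the walk contain a cycle, so its length is at least twice the original girth. Now iterate.

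Choose finite covers $p_t\colon\tilde G_t\to G_t$ of girth greater than $2r+1$. We define rooted temporal graphs $C_t(u)$ of length $t$. Let $C_0(u)$ be a single node. To build $C_t(u)$, take for each node $x$ of $\tilde G_t$ a disjoint copy of $C_{t-1}(p_t(x))$, and identify its root with $x$. These copies form the first $t-1$ snapshots. In snapshot $t$, the edges are those of $\tilde G_t$, each $x$ has label $\lambda_t(p_t(x))$, and all other nodes are idle. The root is any $x$ with $p_t(x)=u$.

For every $k$, the root of $C_t(u)$ has the same value of $\kappa_{t,k}$ as $u$ has in $\TG$. Indeed, by induction on $t$ we have $\kappa_{t,0}(x)=\kappa_{t,0}(p_t(x))$ for all nodes $x$ of $\tilde G_t$. Since $p_t$ is a cover, the same equality follows for $\kappa_{t,1},\dots,\kappa_{t,k}$. Hence $C_n(v)\sim(\TG,v)$.

Next, for all $j\leq r$, the $j$-ball of $C_t(u)$ is isomorphic to $\langle W^j_t(*,u)\rangle$. We use induction on $t$, the case $t=0$ being trivial. By the girth bound, the $j$-ball of the root in $\tilde G_t$ is the tree of non-backtracking walks in $G_t$ that start at $u$ and have length at most $j$. The copy of $C_{t-1}(p_t(x))$ meets the rest of $C_t(u)$ only in $x$. So if $x$ has depth $i$ in this tree, that copy contributes exactly its $(j-i)$-ball, which is $\langle W^{j-i}_{t-1}(*,p_t(x))\rangle$ by induction. Unfolding the definition of $W^j_t(*,u)$ at time $t$ gives the same temporal graph.

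Invariance under $\sim$, followed by Step~1 applied to $C_n(v)$, proves~\eqref{eq:unravel}.

\paragraph{Step 3: the profiles are definable.}
Define functions with finite ranges by
\[
\delta_0(u,t)=\lambda_t(u),\qquad
\gamma_j(u,t)=\bigl(\delta_j(u,t),\ \pi(W^j_{t-1}(*,u))\bigr),\qquad
\delta_{j+1}=\gamma_j^+.
\]
We prove the following by induction on $j$. Here ``definable'' means definable in $\LS{\GK}$ with modal depth at most $j$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\delta_j$ is definable. The last letter of $W^j_t(*,u)$ is determined by $\delta_j(u,t)$. For $v\in N_t(u)$, the last letter of $W^j_t(v,u)$ is determined by $\delta_j(v,t)$ and $\delta_j(u,t)$.
\item The function $(u,t)\mapsto\pi(W^j_t(*,u))$ is definable.
\item $\gamma_j$ is definable. For $v\in N_t(u)$, the profile $\pi(W^j_t(v,u))$ is determined by $\gamma_j(v,t)$ and $\gamma_j(u,t)$.
\end{enumerate}

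Statement (i) is clear for $j=0$. For $j+1$, it follows from (iii) for $j$ and Lemma~\ref{lem:parent}, because $\gamma_j(v,t)$ is a component of $\delta_{j+1}(v,t)$.

Assume (i) for $j$. The $s$th letter of the word of $W^j_t(*,u)$ is the last letter of $W^j_s(*,u)$. Thus for each letter $b$ there is a formula $\theta_b$ that holds at $(u,s)$ exactly when this letter is $b$. By Lemma~\ref{lem:comp}(4), the profile of a nonempty history is determined by the first-order type of its word, at a fixed rank. There are finitely many such types, and by Kamp's theorem each is defined by a formula with $\Y$ and $\mathsf S$. For each profile, take the disjunction of the formulas of the types that yield it, and substitute $\theta_b$ for each letter $b$. This proves (ii), without increasing modal depth.

Applying $\Y$ to these formulas defines $\pi(W^j_{t-1}(*,u))$ for $t>1$. At $t=1$, which is defined by $\neg\Y\top$, the value is $\pi(\varepsilon)$. So $\gamma_j$ is definable. The rest of (iii) follows from (i) and Lemma~\ref{lem:comp}(3). This completes the induction.

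By~\eqref{eq:unravel} and Lemma~\ref{lem:comp}(2), membership of $(\TG,v)$ in $\cP$ is determined by $\pi(W^r_n(*,v))$. By (ii), a finite disjunction of formulas of modal depth at most $r$ defines $\cP$. \qed

\subsection{Proof of Theorem~\ref{thm:mso}}
\label{app:mso}

Let $\cP$ be $\sim_k$-invariant and defined by an $\MSO$ formula $\alpha(x)$. Use $\MSO$ profiles of a rank greater than that of $\alpha$. For $v\in N_t(u)\cup\{*\}$, define histories by $H_0(u)=\varepsilon$ and
\begin{align*}
J^0_t(v,u)&=H_{t-1}(u)\cdot(\lambda_t(u),\emptyset),\\
J^{j+1}_t(v,u)&=H_{t-1}(u)\cdot\bigl(\lambda_t(u),\ms{J^j_t(u,w)\mid w\in N_t(u)\setminus\{v\}}\bigr),\\
H_t(u)&=J^k_t(*,u).
\end{align*}
In contrast to the previous proof, the depth allowance is reset to $k$ in every snapshot.

\paragraph{Step 1: $\langle H_n(v)\rangle\sim_k(\TG,v)$.}
We show by induction on $t$ that the root of $\langle H_t(u)\rangle$ has the same value of $\kappa_{t,k}$ as $u$. This is trivial for $t=0$.

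For $t\geq1$, the component of the root in snapshot $t$ is the tree of non-backtracking walks in $G_t$ that start at $u$ and have length at most $k$. Let $p(x)$ be the last node of the walk $x$. Then $x$ has label $\lambda_t(p(x))$ at time $t$. The first $t-1$ snapshots form the disjoint union of the temporal graphs $\langle H_{t-1}(p(x))\rangle$, with roots $x$. By induction, $\kappa_{t,0}(x)=\kappa_{t,0}(p(x))$ for every $x$.

If $x$ has length less than $k$, then $p$ maps its neighbours at time $t$ bijectively to $N_t(p(x))$. Induction on $i$ therefore gives $\kappa_{t,i}(x)=\kappa_{t,i}(p(x))$ for all $x$ of length at most $k-i$. The case $i=k$ is the claim.

By invariance and Lemma~\ref{lem:comp}(2), there is thus a set $\Pi$ of profiles such that $(\TG,v)\in\cP$ if and only if $\pi(H_n(v))\in\Pi$.

\paragraph{Step 2: updating the profile.}
Put
\[
\gamma_0(u,t)=\bigl(\lambda_t(u),\pi(H_{t-1}(u))\bigr),\qquad\gamma_{j+1}=\gamma_j^+.
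\]
Each $\gamma_{j+1}$ determines $\gamma_j$, and hence $\gamma_0$. We claim that $\pi(J^j_t(*,u))$ is determined by $\gamma_j(u,t)$, and that for $v\in N_t(u)$ the profile $\pi(J^j_t(v,u))$ is determined by $\gamma_j(v,t)$ and $\gamma_j(u,t)$.

For $j=0$ this is Lemma~\ref{lem:comp}(3). For $j+1$, the last letter is determined by the stated data, by the induction hypothesis and Lemma~\ref{lem:parent}. The profile of the prefix $H_{t-1}(u)$ is part of $\gamma_0(u,t)$. So Lemma~\ref{lem:comp}(3) applies again. In particular, $\pi(H_t(u))=g(\gamma_k(u,t))$ for a fixed function $g$.

\paragraph{Step 3: the system.}
Take a variable $X_\rho$ for each of the finitely many profiles $\rho$, and interpret it as $\{(u,t)\mid\pi(H_t(u))=\rho\}$. The profile $\pi(H_{t-1}(u))$ is $\rho$ if $\Y X_\rho$ holds at $(u,t)$, and is $\pi(\varepsilon)$ if no such atom holds. So $\gamma_0$ is definable by Boolean combinations of atoms, and $\gamma_k$ by $\GK$-formulas of modal depth $k$.

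Let $\varphi_\rho$ be such a formula expressing $g(\gamma_k)=\rho$. By Step~2, our interpretation satisfies the equations $X_\rho=\varphi_\rho$, so it is their unique solution. A designated variable with right-hand side $\bigvee_{\rho\in\Pi}\varphi_\rho$ now defines $\cP$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Let $g(u)$ be the first time at which $u$ has colour $c_2$, or $\infty$ if there is none. In $(\TG,v)$, call $u$ a \emph{witness for $t$} if $u\in N_t(v)$ and $u$ has colour $c_1$ at time $t$. Let $\cQ$ hold if every $t\leq n$ has a witness, and every witness $u$ for $t$ satisfies $g(u)=\lceil t/2\rceil$.

\paragraph{Proof of (i).}
We store a counter in a rational number, as in~\cite{SS}. Each node has memory $(y_t,b_t,x_t,z_t)$, initially zero. With $c_2$ denoting its current colour bit, it computes
\begin{align*}
y_t&=\sigma(1), &
b_t&=\sigma(b_{t-1}+c_2),\\
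x'_t&=\sigma\bigl(x_{t-1}+\tfrac18(1-y_{t-1})\bigr), &
x_t&=\sigma\bigl(\sigma(\tfrac12x'_t-b_t)+\sigma(2x'_t+2b_t-2)\bigr).
\end{align*}
The counter starts from $1/8$. It is halved at each time $t<g$, and it is doubled, up to a maximum of $1$, at each time $t\geq g$. Therefore
\[
x_t=2^{-t-3}\quad(t<g),\qquad x_t=\min(1,2^{t-2g-1})\quad(t\geq g).
\]
So $x_t=1/4$ for $t=2g-1$ and $x_t=1/2$ for $t=2g$. At all other times, $x_t\leq1/8$ or $x_t=1$. It follows that
\[
e_t=\sigma\bigl(\sigma(8x_t-1)-\sigma(2x_t-1)\bigr)
\]
equals $1$ if $g=\lceil t/2\rceil$, and $0$ otherwise.

Treating $e_t$ and $z_{t-1}$ as atoms, we compute the error flag
\[
z_t=z_{t-1}\lor\neg\Diamond c_1\lor\Diamond(c_1\land\neg e_t)
\]
as in Appendix~\ref{app:abs}. All values lie in $[0,1]$, so $\sigma$ copies them unchanged between layers. The output $\sigma(1-z_n)$ expresses $\cQ$.

\paragraph{Proof of (ii).}
By induction on $t$, the property $\cQ$ is equivalent to the conjunction of three conditions:
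\begin{itemize}[leftmargin=1em,itemsep=0pt]
\item every time has a witness, and $g$ is finite on all witnesses;
\item $g(u)=1$ for all witnesses $u$ for the times $1$ and $2$;
\item $g(u')=g(u)+1$ whenever $u$ is a witness for $t$ and $u'$ is a witness for $t+2$.
\end{itemize}
The first two are expressible in $\FO$. The third says that $(u',g(u'))$ has an immediate predecessor, and that this predecessor is simultaneous with $(u,g(u))$. This is first-order given simultaneity. If edges are constant, then $u$ and $u'$ are adjacent to $v$ at all times. In that case $(u,s)$ and $(u',s')$ are simultaneous exactly when they have a common $E$-neighbour, which is expressible in $\FO$.

\paragraph{Proof of (iii).}
Suppose that a recursive TGNN with $N$ memory vectors agrees with $\cQ$ on graphs with constant edges. Let $n=4(N+1)$. Take the constant star of length $n$ with an uncoloured centre $v$ and leaves $u_1,\dots,u_n$. Give $u_t$ colour $c_1$ only at time $t$, and colour $c_2$ only at time $\lceil t/2\rceil$. Then $\cQ$ holds at $v$.

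There are $N+1$ even numbers in $(n/2,n]$. So for two of them, $t\neq t'$, the leaves $u_t$ and $u_{t'}$ have the same memory at time $n/2$. Exchange the labels of these two leaves at all times after $n/2$. From time $n/2$ on, the new computation is the old one with the two leaves exchanged, so $v$ is still accepted.

Both leaves received colour $c_2$ by time $n/2$, so $g$ is unchanged. But $u_{t'}$ is now a witness for $t$, and $g(u_{t'})=t'/2\neq t/2$. Hence $\cQ$ fails, a contradiction. The statement about $\Lmu{\Ks}$ follows from Theorem~\ref{thm:abs}. \qed

\subsection{Proof of Corollary~\ref{cor:chain}}
\label{app:chain}

The inclusions follow from Section~\ref{sec:logics} and Theorem~\ref{thm:abs}. The last one is strict by Theorem~\ref{thm:sharp}. The remaining separations use familiar examples.

We first show that $c_1\since c_2$ is not definable in $\LP{\Ks}$. This gives the first separation and the final claim. One-node temporal graphs are words, and all terms $\#\chi$ vanish on them. Let the labels $a$, $b$ and $o$ carry only $c_1$, only $c_2$ and no colour, respectively. Let $\varphi$ be a formula written with $\mathsf P$ and fewer than $N$ occurrences of $\Y$, and evaluate it on the prefixes of $(b\,a^N o\,a^N)^\omega$. Every subformula $\mathsf P\psi$ is monotone in time, and hence eventually constant. So on long prefixes the truth of $\varphi$ depends only on the last $N$ labels. However, $c_1\since c_2$ is true after each factor $b\,a^N$ and false after each factor $o\,a^N$.

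The system $X=\neg\Y X$ says that the length is odd. By (F4), this is not first-order definable on uncoloured one-node temporal graphs. This gives the second separation.

Finally, consider a $\Lmu{\GK}$ system with grades at most $m$, and stars of length $1$ with an uncoloured centre, $m$ leaves of colour $c_2$, and either $m$ or $m+1$ leaves of colour $c_1$. By induction on subformulas, the system does not distinguish the two centres, nor leaves of equal colour. The formula $\#c_1-\#c_2\geq1$ distinguishes the centres. This gives the third separation. \qed

\end{document}
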